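# Convergence and chaos in the discrete-time Brown–von Neumann–Nash and Smith dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bielawski, Cholewa and Falniowski constructed innovative revision protocols that are chaotic in discrete time in $2\times2$ anti-coordination games. They asked whether the classical Brown–von Neumann–Nash (BNN) and Smith protocols can also be chaotic. We answer this question for both. In every two-player random matching game with a concave potential, whatever the number of strategies, the BNN dynamics converges to the set of Nash equilibria at every step size below the largest admissible one, with a dimension-free $O(1/t)$ bound on the potential gap. At the largest step size the only other possible limit is one orbit of period two. Concavity cannot be dropped: for every $\varepsilon>0$ there is a two-player partnership game in which the BNN dynamics is Li–Yorke chaotic, although all switching probabilities are below $\varepsilon$. Under the same bound, the Smith dynamics is observably chaotic in a three-player partnership game with a concave potential: an open set of initial states stays away from equilibrium and has positive Lyapunov exponent. The games in the last two results depend on $\varepsilon$ and have many strategies.

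## 1. Introduction

Evolutionary game theory derives the motion of a population from a revision protocol, the rule by which agents compare strategies and switch between them [16]. Under imitative protocols agents copy each other. Under innovative protocols they consider all strategies directly, whether or not anyone uses them. Two standard innovative protocols are those of Brown, von Neumann and Nash [6, 14] and of Smith [17]. In continuous time, both lead to the set of Nash equilibria in every potential game [16].

Discrete time is different. Pairwise proportional imitation is chaotic in some $2\times2$ anti-coordination games when the time step is large [8]. Bielawski, Cholewa and Falniowski [3] showed that innovative protocols can be chaotic in such games too. However, their innovative protocols are obtained by working backwards from a chaotic map, and the switch rates need not increase with the payoff advantage. They left open the following question, expecting that it would require more complicated games.

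> *Can the classical innovative protocols generate chaos, and in which games?*

**Our contributions.** A step size is admissible if the dynamics maps the simplex into itself. We measure the step as a fraction $\mu$ of the largest admissible one. This fraction is also the largest probability with which any agent switches in one period.

1. In two-player random matching games with a concave potential, the BNN dynamics converges to the equilibrium set for all $\mu<1$, and has zero entropy for $\mu=1$ (Theorem 1). This class contains all games of [3] and all single-population congestion games with nondecreasing affine costs. In this class the BNN protocol is therefore more predictable than proportional imitation.
2. Without concavity, no uniform bound on $\mu$ excludes chaos. For every $\varepsilon>0$, the BNN dynamics is Li–Yorke chaotic with $\mu<\varepsilon$ in an open set of two-player partnership games (Theorem 2).
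3. For every $\varepsilon>0$, the Smith dynamics is chaotic with $\mu<\varepsilon$ in some three-player partnership game with a concave potential. Here the chaos is seen from an open set of initial states (Theorem 3).

We do not settle the behavior of the Smith dynamics in two-player potential games.

**Related work.** The closest works are [3, 8], whose chaos results concern two strategies. For exponential weights, chaos in congestion games was proved in [15, 7], and its statistical description is studied in [4]. All these results produce chaos by increasing the step in a small game. Theorems 2 and 3 use a different mechanism, in which the update map is uniformly close to the identity.

Nash's map, a normalized relative of the BNN step, is chaotic in Matching Pennies [2], which has no potential. Stochastic approximations of the BNN dynamics in zero-sum games are studied in [19]. The linear variant of multiplicative weights converges in congestion games for all admissible steps because the potential improves in each period [15]. That argument is unavailable for BNN, where the potential can drop. We use instead an inequality linking two consecutive periods. It involves the sum of squared excess payoffs, the classical Lyapunov function in continuous time [6, 10, 11].

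Our examples borrow three known ideas: twin strategies [12], a kick followed by a long relaxation [18], and robust chaos of skew tent maps [1].

Section 2 introduces the model and Section 3 gives a criterion for chaos. Sections 4–6 present the three theorems. Auxiliary results other than that criterion are proved in the appendices.

## 2. Settings

A continuum of agents chooses among $n$ strategies. The state of the population is a point $x$ of the simplex $\mathcal X\subset\mathbb R^n$, whose tangent space is $\mathcal T=\{v:\sum_iv_i=0\}$. Strategy $i$ earns $u_i(x)$, and the mean payoff is $\bar u(x)=x\cdot u(x)$. We write $|\cdot|$ for the Euclidean norm and $[s]_+=\max\{s,0\}$.

**Games.** A function $\Psi$ is a *potential* if its derivative at $x$ along any $v\in\mathcal T$ is $v\cdot u(x)$. Two-player random matching gives $u(x)=Mx$, and three-player matching gives $u_i(x)=\sum_{j,k}M_{ijk}x_jx_k$. The game is a *partnership game* if $M$ is symmetric in all its indices.

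Every polynomial of degree two (three) can be made homogeneous on $\mathcal X$, and so is the potential of a two-player (three-player) partnership game. Our protocols depend only on payoff differences, so we may specify such a game by its potential.

We call $u(x)=Mx$ a *concave matrix game* if the form
$$\langle v,w\rangle=-v\cdot Mw$$
is symmetric and positive semidefinite on $\mathcal T$. Put $\|v\|^2=\langle v,v\rangle$. These are exactly the two-player games with a concave potential. The potential satisfies
$$\Psi(x+v)-\Psi(x)=v\cdot u(x)-\tfrac12\|v\|^2,\tag{1}$$
and its maximizers are the Nash equilibria. For a $2\times2$ game with rows $(a,b)$ and $(c,d)$ we have $\|(1,-1)\|^2=(c-a)+(b-d)$. So every anti-coordination game of [3] is a concave matrix game.

**Revision protocols.** The rate of switching from $i$ to $j$ is
$$\rho_{ij}=[u_j-\bar u]_+\quad\text{(BNN)},\qquad\text{or}\qquad\rho_{ij}=[u_j-u_i]_+\quad\text{(Smith)}.$$

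**Dynamics.** For a step size $\delta>0$, the state evolves by $x_{t+1}=F(x_t)$, where, as in [3],
$$F_i(x)=x_i+\delta\Big[\sum_{j\ne i}x_j\rho_{ji}(x)-x_i\sum_{j\ne i}\rho_{ij}(x)\Big].$$
Nash equilibria are fixed points of $F$. The largest switching probability is
$$\mu=\delta\max_{x\in\mathcal X}\max_i\sum_{j\neq i}\rho_{ij}(x).$$

**Lemma 1.** *For both protocols, $F(\mathcal X)\subset\mathcal X$ if and only if $\mu\le1$.*

Thus $\mu$ is the ratio of $\delta$ to the largest admissible step.

## 3. Tools from discrete-time dynamical systems

Points $x,x'$ form a *Li–Yorke pair* if $|F^t(x)-F^t(x')|$ has lower limit zero and positive upper limit. The map $F$ is *Li–Yorke chaotic* if there is an uncountable set in which any two distinct points form such a pair. A continuous self-map of a compact metric space with positive topological entropy is Li–Yorke chaotic [5].

Our maps are built from polynomials and $[\cdot]_+$. Hence they have one-sided directional derivatives $DF(x)v$, which obey the chain rule. The *Lyapunov exponent* at $x$ is
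$$\sup_v\ \limsup_{t\to\infty}\tfrac1t\log|DF^t(x)v|,$$
where $v$ ranges over the directions pointing into $\mathcal X$.

We will use the following version of the chaos lemma of [13].

**Proposition 1.** *Let $F:\mathcal X\to\mathcal X$ and $y,r:\mathcal X\to\mathbb R$ be continuous. Let $j_-<j_0<j_+$ and $\rho,\eta>0$, and put*
$$K=\{j_-\le y\le j_+,\ r\le\rho\},\qquad J^\eta=[j_--\eta,\,j_++\eta].$$
*Assume that $K$ contains a path from $\{y=j_-\}$ to $\{y=j_+\}$. Suppose that a continuous map $G:K\to\mathcal X$ and an integer $m\geq1$ satisfy:*

1. *$r\circ G<\rho$ on $K$;*
2. *$y\circ G$ lies strictly on one side of $J^\eta$ where $y=j_\pm$, and strictly on the other side where $y=j_0$;*
3. *$G=F^m$ wherever $y\circ G\in J^\eta$.*

*Then $F$, and every continuous self-map of $\mathcal X$ sufficiently close to $F$ in the uniform norm, has positive entropy and is Li–Yorke chaotic.*

*Proof.* By (2), the set $\{x\in K:y(G(x))\in J^\eta\}$ splits into disjoint compact sets $C_0\subset\{y<j_0\}$ and $C_1\subset\{y>j_0\}$. If $\tilde F$ is close to $F$, then on $C_0\cup C_1$ we have $r\circ\tilde F^m<\rho$ and $|y\circ\tilde F^m-y\circ G|<\eta$.

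Call a path in $K$ *crossing* if it joins $\{y=j_-\}$ and $\{y=j_+\}$. By (2), for each $i$ a crossing path has a subpath in $C_i$ along which $y\circ G$ runs from one end of $J^\eta$ to the other. A further subpath is mapped by $\tilde F^m$ to a crossing path. By induction, every finite binary word is the itinerary through $C_0,C_1$ of some point under $\tilde F^m$. Since $\operatorname{dist}(C_0,C_1)>0$, the entropy of $\tilde F$ is at least $(\log2)/m$. ∎

## 4. Convergence of the BNN dynamics

**Theorem 1.** *Consider the BNN dynamics in a concave matrix game with any number of strategies, and let $\mu\le1$.*

1. *If $\mu<1$, every orbit converges to the set of Nash equilibria, and for all $t\geq1$*
$$\delta\big(\max\Psi-\Psi(x_{t+1})\big)\le\frac{10}{(1-\mu)\,t}.$$
2. *If $\mu=1$, every orbit converges to the set of Nash equilibria or to an orbit of period two. There is at most one orbit of period two, and there is none unless $\langle\cdot,\cdot\rangle$ has rank one.*
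3. *In both cases $F$ has zero topological entropy. If the equilibrium is unique, $F$ has no Li–Yorke pair.*

The exception in (2) occurs. For $M=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\delta=1$, the map $F$ exchanges the two pure states.

*Remark.* The potential is not a Lyapunov function, however small $\mu$ is. Let one strategy earn $0$, and let $N$ others each earn $1/N-r$, where $r$ is their total share. Then $\Psi=r/N-r^2/2$ and $\mu=\delta$. The state $r=0$ is mapped to $r=\delta$, so $\Psi$ drops whenever $N>2/\delta$.

### 4.1. Skeleton of the proof of Theorem 1

Replacing $M$ by $\delta M$, we assume $\delta=1$. At a state $x$ put
$$g_j=u_j-\bar u,\qquad e_j=[g_j]_+,\qquad S=\sum_je_j,\qquad\Gamma=|e|^2,\qquad v=e-Sx.$$
Then $F(x)=x+v$ and $\mu=\max_xS$. The Nash equilibria are the states with $S=0$. Primes denote the same quantities at $x'=F(x)$. Since $v\cdot u=e\cdot g=\Gamma$, equation (1) gives
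$$\Psi(x')-\Psi(x)=\Gamma-\tfrac12\|v\|^2.\tag{2}$$

**Step 1. Consequences of admissibility.** Admissibility bounds both the curvature of the potential and the growth of $S$.

**Lemma 2.** *The form $\langle\cdot,\cdot\rangle$ has trace at most $\mu$ on $\mathcal T$. In particular, $\|w\|\le|w|$ for $w\in\mathcal T$. Moreover, $S'\le(1+\mu)S$.*

**Step 2. An inequality for two consecutive periods.** The loss term in (2) can far exceed the current gain $\Gamma$. The main point is that it is controlled once the previous period is included.

**Proposition 2.** *Let $\lambda=(1+\mu)/2$. At every state,*
$$\|v'\|^2\le\Gamma'+\lambda\Gamma.$$
*If $\mu=1$, $S>0$ and equality holds, then $S'=1$.*

**Step 3. A Lyapunov function.** Define
$$E(x)=\max\Psi-\Psi(F(x))+\tfrac{1+\lambda}4\,\Gamma(x)\ \ge0.$$
Applying (2) at $x'$, we get
$$E(x)-E(x')=\tfrac12\big(\Gamma'+\lambda\Gamma-\|v'\|^2\big)+\tfrac{1-\mu}8(\Gamma+\Gamma').\tag{3}$$
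By Proposition 2, $E$ does not increase along orbits. Appendix A derives the three assertions from (3).

## 5. Chaos for the BNN dynamics

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are a two-player partnership game and a step size with $\mu<\varepsilon$ for which the BNN dynamics has positive entropy, is Li–Yorke chaotic, and has periodic orbits of every sufficiently large period. Positive entropy and Li–Yorke chaos persist under all small perturbations of the payoff matrix.*

### 5.1. Skeleton of the proof of Theorem 2

**Step 1. The game.** There are two strategies $A,B$ and $N$ copies of a strategy $Z$. Let $y=x_A$, and let $r$ be the total share of $Z$. For a small $\sigma>0$ put
$$\delta=\frac\varepsilon7,\qquad\omega=\frac{\delta\sigma}{2000},\qquad\gamma=\sigma\omega^2,\qquad q=\frac\sigma{36}-\gamma,\qquad N=\lceil1/\gamma\rceil.$$
The potential $\Psi=\sigma(y^2/2-y/3)-qr-r^2/2$ gives, up to a common term,
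$$u_A=\sigma\big(y-\tfrac13\big),\qquad u_B=0,\qquad u_Z=-q-r.$$
Strategies $A$ and $B$ form a coordination game, and $Z$ is strictly dominated by $B$. Nevertheless $Z$ earns more than the mean in part of the narrow window
$$W=\{|y-\tfrac16|\le\omega,\ r\le2\gamma\}.$$

**Step 2. Passing through the window.** A population heading for $B$ may land in $W$. Some agents then move to $Z$, which depresses the mean payoff. Both $A$ and $B$ now attract agents, and the population is carried into the basin of $A$. To make this precise, let $F_0:\mathcal X\to\mathcal X$ be the map obtained from $F$ by suppressing all switches to $Z$.

**Lemma 3.** *If $\sigma$ is sufficiently small, then:*

1. *$\mu<\varepsilon$, and $F=F_0$ outside $W$ and wherever $|y-\frac16|=\omega$;*
2. *if $x\in W$, then $y(F_0^t(x))<\frac16-2\omega$ for all $t\ge1$;*
3. *$r\circ F_0^t\to0$ uniformly on $\mathcal X$;*
4. *for all sufficiently large $t$, we have $y\circ F_0^t\circ F\ge\frac25$ on $\{y=\frac16,\ r\le\frac\gamma2\}$.*

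**Step 3. The horseshoe.** For large $t$, apply Proposition 1 with
$$G=F_0^t\circ F,\qquad m=t+1,\qquad j_0=\tfrac16,\qquad j_\pm=\tfrac16\pm\omega,\qquad\rho=\tfrac\gamma2,\qquad\eta=\omega.$$
Its first two conditions follow directly from Lemma 3. For the third, suppose $y(G(x))\in J^\eta$. By Lemma 3(2), none of the points $F_0^s(F(x))$ with $0\le s<t$ lies in $W$. Hence $G(x)=F^{t+1}(x)$. This proves chaos and its persistence, since $F$ and $\mu$ depend continuously on the matrix.

For periodic orbits, restrict to the invariant set on which all copies of $Z$ have equal shares. Consider the rectangle $[\frac16-\omega,\frac16]\times[0,\frac\gamma2]$ in the coordinates $(y,r)$. The function $y\circ G-y$ has opposite signs on its vertical sides. The function $r\circ G-r$ is nonnegative on the bottom side and negative on the top side. By the Poincaré–Miranda theorem, $G$ has a fixed point in the rectangle. Its $F$-orbit first returns to $W$ after $t+1$ steps, so its period is exactly $t+1$. ∎

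## 6. Observable chaos for the Smith dynamics

Li–Yorke chaos may be confined to a set of measure zero, a concern raised in [3]. For the Smith dynamics we obtain chaos on a set with nonempty interior in $\mathcal X$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are a three-player partnership game with a concave potential, a step size with $\mu<\varepsilon$, a compact set $K\subset\mathcal X$ with nonempty interior, and an integer $m\geq1$, such that the Smith dynamics has the following properties.*

1. *$F^m(K)\subset\operatorname{int}K$, and the compact forward invariant set $\bigcup_{t<m}F^t(K)$ contains no Nash equilibrium.*
2. *The Lyapunov exponent is bounded below by a positive constant on $K$.*
3. *$F$ has positive entropy and is Li–Yorke chaotic.*

*Properties (1) and (3) persist under small perturbations of the payoffs. In particular, they also occur in games with a strictly concave potential and a unique equilibrium.*

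### 6.1. Skeleton of the proof of Theorem 3

**Step 1. The game.** Put $h=\varepsilon/6$ and $\sigma=h^2(1-2h^2)$. The construction has parameters $\theta,k>0$, a parameter $\beta$ close to $2h$, and a large integer $L$. There are four types of strategies:

- one strategy $A$, with share $y=\frac12+\xi$;
- $L$ copies of $B$, with total share $x_B$;
- $L^4$ copies of $Z_1$, with total share $r_1$;
- $\lfloor kL^4\rfloor$ copies of $Z_2$, with total share $r_2$.

Write $r=r_1+r_2$, and set
$$\delta=\frac hL,\quad\Lambda_1=\delta L^4,\quad\Lambda_2=\delta\lfloor kL^4\rfloor,\quad\xi_0=-\frac\theta{\Lambda_1},\quad\gamma_1=\frac\beta{\Lambda_1},\quad\gamma_2=\sigma\xi_0^2.$$
The potential is the cubic
$$\Psi=\sigma^2(\xi-2\xi^2)-r^2-\sigma r\xi(\xi+r)+\gamma_1r_1+\gamma_2r_2.$$
Up to a common term, the payoffs are $u_A=P$, $u_B=0$ and $u_{Z_i}=U+\gamma_i$, where
$$P=\sigma^2(1-4\xi)-\sigma r(2\xi+r),\qquad U=-2r-\sigma\xi(\xi+2r).$$

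**Lemma 4.** *The potential is concave. For fixed $\theta,k$, for $\beta\in[\frac32h,\frac52h]$ and for large $L$, we have $u_A>u_{Z_1}>u_{Z_2}$ on $\mathcal X$, and $\mu<\varepsilon$.*

**Step 2. The return map.** The population drifts slowly from $B$ to $A$. Near $\xi=0$ the strategies $Z_i$ are slightly better than $B$, and a mass close to $h$ moves to them. This makes $A$ worse than $B$ for one period, so $y$ falls back and the drift starts again. In the magnified coordinate
$$z=L^4(\xi-\xi_0),$$
one full cycle is close to a skew tent map. For $a\in(0,\frac14]$ put
$$b=\frac1a+\frac12,\qquad f(z)=\begin{cases}1+az,&z\le0,\\1-bz,&z\ge0,\end{cases}\qquad J=\Big[\frac34-b,\ 1+\frac1{8b}\Big],$$
and let $K=\{z\in J,\ r\le L^{-8}\}$.

For a tangent vector, let $Y$ be its $y$-component and $R=(R_1,R_2)$ its $(r_1,r_2)$-component. Let $\mathcal C$ be the cone $|R|_1\le L^{-4}|Y|$, where $|\cdot|_1$ is the $\ell^1$ norm.

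**Proposition 3.** *One can choose $a\in(0,\frac14]$, $\theta,k>0$, and then $\beta=\beta(L)\to2h$ and $m=m(L)$, so that the following hold uniformly on $K$ as $L\to\infty$.*

1. *$r\circ F=h+o(1)$, $\ z\circ F^m=f(z)+o(1)$, and $r\circ F^m=o(L^{-8})$.*
2. *$DF^m$ preserves $\mathcal C$, and on $\mathcal C$ it multiplies $Y$ by $a+o(1)$ or by $-b+o(1)$. The first factor occurs only where $z\le O(1/L)$.*

**Step 3. Trapping, expansion and chaos.** Fix a large $L$. Since $f(J)=[\frac78-b,1]\subset\operatorname{int}J$, we have $F^m(K)\subset\operatorname{int}K$. A fixed point in $\bigcup_{t<m}F^t(K)$ would therefore lie in $K$. This is impossible, because on $K$ the map $F$ raises $r$ to about $h$. This proves (1). Both the inclusion and the absence of fixed points in $K$ survive small perturbations.

On $J\cap(-\infty,0]$ we have $f\ge a/4$. So a return with factor $a+o(1)$ is always followed by one with factor $-b+o(1)$. Since $ab=1+a/2$ and $b>4$, any two consecutive returns multiply $|Y|$ by at least $1+a/4$. The direction that moves mass from $A$ to a copy of $B$ lies in $\mathcal C$. Hence the Lyapunov exponent on $K$ is at least $\log(1+a/4)/(2m)$, which proves (2).

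Finally, take $j_-=\frac98-b$, $j_0=0$ and $j_+=\frac1b<\frac14$. Then
$$f^2(j_-)=\tfrac38-\tfrac{5a}{16}>j_+,\qquad f^2(j_+)=1>j_+,\qquad f^2(0)=1-b<j_-.$$
So Proposition 1 applies with $z$ in place of $y$, with $G=F^{2m}$, $\rho=L^{-8}$ and a small $\eta$. This proves (3) and its persistence. Subtracting a small positive multiple of $|x|^2$ makes $\Psi$ strictly concave. ∎

## 7. Conclusions and future work

Both classical innovative protocols can be chaotic in potential games, even when only an arbitrarily small fraction of the population moves in each period. In our examples many similar strategies become slightly attractive at once. Innovative agents respond to each of them separately, so a tiny payoff advantage moves a fixed mass of agents. For the BNN protocol, affine payoffs and a concave potential together prevent such overshooting from generating chaos, at every admissible step size.

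Two questions remain open. Does the analogue of Theorem 1 hold for the Smith dynamics? Theorem 3 shows that a proof would have to use more than concavity. And can the BNN dynamics in a two-player partnership game be chaotic on a set of positive measure? Theorem 2 gives only topological chaos.

## Appendix A. Proofs from Sections 2 and 4

*Proof of Lemma 1.* The coordinates of $F(x)$ sum to one, and they are nonnegative if $\mu\le1$. Conversely, under both protocols a strategy $i$ with the lowest payoff at $x$ has the largest total outflow rate and receives no inflow. At an interior state, $F_i(x)\ge0$ therefore forces $\delta\sum_{j\neq i}\rho_{ij}(x)\le1$. By continuity, $\mu\le1$. ∎

*Proof of Lemma 2.* The trace of the form on $\mathcal T$ is
$$\frac1n\sum_{j,k}M_{jk}-\sum_kM_{kk}=\frac1n\sum_k\sum_j(M_{jk}-M_{kk}).$$
The inner sum on the right is $\sum_jg_j$ evaluated at the $k$-th vertex, so it is at most $\mu$. The form is positive semidefinite, so all its eigenvalues are at most $\mu\le1$.

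Each $g_j(x)=(Mx)_j-x\cdot Mx$ is convex on $\mathcal X$, and hence so is $S$. If $S>0$, then $x'=(1-S)x+S\,(e/S)$ is a convex combination of two states. Therefore $S'\le(1-S)S+S\mu\le(1+\mu)S$. If $S=0$, then $S'=0$. ∎

*Proof of Proposition 2.* The case $S=0$ is trivial. Let $S>0$, and put $\kappa=S'/S$ and $I=e\cdot e'\ge0$. By Lemma 2, $\kappa\le2\lambda$.

We have $u'=u+Mv$, $\ e-Sx'=(1-S)v$, and $e'-S'x=v'+S'v$. Since $g\le e$ and $g'\le e'$ coordinatewise,
$$I\ge e\cdot g'=(e-Sx')\cdot u'=(1-S)\big(\Gamma-\|v\|^2\big),\tag{4}$$
$$I\ge e'\cdot g=(e'-S'x)\cdot u=\Gamma'+\langle v,v'\rangle+\kappa S\Gamma.\tag{5}$$
Next, the terms proportional to $x'$ cancel in the combination
$$v'-\kappa(1-S)v=(e'-S'x')-\kappa(e-Sx')=e'-\kappa e.$$
Applying $\|w\|\le|w|$ to this vector gives
$$\|v'\|^2\le\Gamma'-2\kappa I+\kappa^2\Gamma+2\kappa(1-S)\langle v,v'\rangle-\kappa^2(1-S)^2\|v\|^2.$$
Bound $\langle v,v'\rangle$ from above by (5), and $(1-S)\|v\|^2$ from below by (4). Since $1-2S(1-S)-(1-S)^2=S^2$, we obtain
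$$\|v'\|^2\le\Gamma'+S'^2\Gamma+Q,\qquad Q=\kappa\big(\kappa(1-S)-2S\big)I-2\kappa(1-S)\Gamma'.$$

Because $\kappa\le2\lambda$ and $\lambda\le1$, we have $\kappa(1-S)-2S\le2\lambda(1-2S)$. So $Q\le0$ if $S\ge\frac12$. If $S<\frac12$, then $I\le\sqrt{\Gamma\Gamma'}$ and $1-S\ge1-2S$ give
$$Q\le2\kappa(1-2S)\big(\lambda\sqrt{\Gamma\Gamma'}-\Gamma'\big)\le\tfrac12\kappa\lambda^2(1-2S)\Gamma\le\lambda(1-2S)\Gamma.$$
In both cases,
$$\|v'\|^2\le\Gamma'+\big(S'^2+\lambda[1-2S]_+\big)\Gamma.\tag{6}$$
Finally, $S'^2\le S'\le\min\{\mu,2\lambda S\}\le\lambda\min\{1,2S\}$. So the bracket in (6) is at most $\lambda$.

Suppose $\mu=1$ and equality holds. As $\Gamma>0$, the bracket equals $1$. For $S<\frac12$ this is impossible, since then $S'^2\le4S^2<2S$. Hence $S\ge\frac12$ and $S'=1$. ∎

*Proof of Theorem 1.* (1) Let $x^*$ maximize $\Psi$. By concavity,
$$\max\Psi-\Psi(x')\le(x^*-x')\cdot u'=x^*\cdot g'\le\sqrt{\Gamma'}.$$
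Also $\Gamma\le S^2\le1$. Hence $E(x)\le\sqrt{\Gamma'}+\frac12\sqrt\Gamma$, and so $E(x)^2\le\frac54(\Gamma+\Gamma')$. By (3) and Proposition 2,
$$E(x')\le E(x)-\tfrac{1-\mu}{10}E(x)^2.$$
As in the analysis of the Frank–Wolfe method [9], $1/E$ then grows by at least $(1-\mu)/10$ in each period for as long as $E>0$. Thus $E(x_t)\le10/((1-\mu)t)$, which gives the stated bound. Convergence to the set of maximizers follows by compactness.

(2) Let $\Omega$ be the $\omega$-limit set of an orbit. Then $F(\Omega)=\Omega$ and $E$ is constant on $\Omega$. By (3), equality holds in Proposition 2 on $\Omega$. So every non-equilibrium point of $\Omega$ is mapped to a point with $S=1$. Every non-equilibrium point of $\Omega$ is also the image of such a point, so it has $S=1$ itself.

Let $x$ be such a point. Then $x'=e$, $F(x')=e'$ and $v'=e'-e$. Hence
$$\Gamma+\Gamma'=\|e'-e\|^2\le|e'-e|^2=\Gamma+\Gamma'-2\,e\cdot e'.$$
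Therefore $e$ and $e'$ have disjoint supports, and $e'-e$ is an eigenvector of the form with eigenvalue $1$. The trace is at most $1$, so the form has rank one. Up to sign, it has just one such eigenvector $\zeta$ with $|\zeta|_1=2$. Consequently
$$\{x',F(x')\}=\{[\zeta]_+,[-\zeta]_+\}.$$
The same argument applied to $x'$ shows that this pair is an orbit of period two. It depends only on the game.

Thus $\Omega$ lies in the union of the equilibrium set and at most one orbit of period two. An $\omega$-limit set cannot be split into two disjoint nonempty compact invariant sets, so $\Omega$ lies in one of the two.

(3) By (1), (2) and Poincaré recurrence, every invariant probability measure is carried by fixed points of $F^2$. The variational principle gives zero entropy. If the equilibrium is unique, every orbit is asymptotic to a periodic orbit, so there are no Li–Yorke pairs. ∎

## Appendix B. Proofs from Section 5

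*Proof of Lemma 3.* Assume $\sigma\le\frac14$, and note that $0<q<\sigma$ and $\omega<\frac1{12}$. With $D=r(q+r)$, the excess payoffs $g_i=u_i-\bar u$ are
$$g_A=\sigma(1-y)\big(y-\tfrac13\big)+D,\qquad g_B=\sigma y\big(\tfrac13-y\big)+D,$$
$$g_Z=\sigma y\big(\tfrac13-y\big)-(1-r)(q+r)=\gamma-\sigma\big(y-\tfrac16\big)^2-r(1-q-r).$$
Put $S_0=\delta([g_A]_++[g_B]_+)$. The map $F_0$ multiplies every share by $1-S_0$, and then adds $\delta[g_A]_+$ to $x_A$ and $\delta[g_B]_+$ to $x_B$.

(1) If $r\ge\sigma$, the first formula for $g_Z$ and $y\le1-r$ give $g_Z\le(1-r)(\sigma-r)\le0$. If $r\le\sigma$, the second gives $g_Z\le\gamma-\sigma(y-\frac16)^2-\frac r2$. This proves the assertion about $F=F_0$, and shows that $N[g_Z]_+\le N\gamma\le2$. Also $g_A,g_B\le2$. Hence $\mu\le6\delta<\varepsilon$.

(2) On the set $\{y\le\frac14,\ r\le2\gamma\}$, which contains $W$, we have $g_A\le-\sigma/16+2\gamma<0$ and $g_B\geq0$. There $F_0$ multiplies $y$ and $r$ by $1-\delta g_B$. So this set is forward invariant, and $y$ does not increase in it. On $W$ we have $y\ge\frac1{12}$ and $g_B\ge\sigma/48$. The first step therefore lowers $y$ by at least $\delta\sigma/576>3\omega$.

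(3) At every state, one of $g_A,g_B$ is at least $D\ge r^2$. Hence $r\circ F_0\le r(1-\delta r^2)$.

(4) On the given set $g_Z\ge\gamma/2$, so $r\circ F\ge N\delta\gamma/2\ge\delta/2$.

The action of $F_0$ on $(x_A,x_B,r)$ does not depend on $N$, and it is continuous in $(\sigma,q)$. For $\sigma=q=0$ it multiplies both $r$ and $x_A-x_B$ by $1-2\delta r^2$. Starting from $r\ge\delta/2$, we then have $r\to0$ uniformly and $|x_A-x_B|\le2r/\delta$ at all times. So $y\to\frac12$ uniformly. By continuity, there is $T$ such that $y\circ F_0^T\ge\frac25$ on $\{r\ge\delta/2\}$ for all small $\sigma$.

Finally, if $y\ge\frac25$ then $g_A\ge g_B$, and so $y\circ F_0\ge(1-S_0)y+S_0/2\ge\frac25$. ∎

## Appendix C. Proofs from Section 6

*Proof of Lemma 4.* The negative Hessian of the nonlinear part of $\Psi$, in the variables $(\xi,r)$, is
$$\begin{pmatrix}4\sigma^2+2\sigma r&2\sigma(\xi+r)\\2\sigma(\xi+r)&2+2\sigma\xi\end{pmatrix}.$$
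On $\mathcal X$ we have $|\xi|\le\frac12$ and $|\xi+r|\le\frac12$. So the diagonal entries are positive and the determinant is at least $3\sigma^2$. Hence $\Psi$ is concave. Moreover,
$$-3\le U\le-r-\sigma\xi^2,\qquad P-U=\sigma(\xi-2\sigma)^2+\sigma^2(1-4\sigma)+r(2-\sigma r).\tag{7}$$
Thus $P-U\ge\sigma^2(1-4\sigma)>0$. Since $\gamma_1$ has order $L^{-3}$ and $\gamma_2$ has order $L^{-6}$, the ordering of payoffs follows.

Every payoff is at least $U$. So an agent switches to $A$ with probability $O(1/L)$, to the copies of $B$ with probability at most $3h$, and to the copies of $Z_i$ with probability at most $\Lambda_i\gamma_i$. The total is at most $3h+\beta+O(1/L)<\varepsilon$. ∎

*Proof of Proposition 3.* By Lemma 4, the variables $(y,r_1,r_2)$ evolve autonomously, with $x_B=1-y-r$:
$$y'=y-hy[-P]_++\frac hL\Big(x_B[P]_++\sum_ir_i(P-U-\gamma_i)\Big),\tag{8}$$
$$r_i'=r_i-hr_i[-U-\gamma_i]_+-\frac hLr_i(P-U-\gamma_i)+\Lambda_ix_B[U+\gamma_i]_+\pm\nu r_2.\tag{9}$$
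Here $\nu=\Lambda_1(\gamma_1-\gamma_2)$, and the sign is $+$ for $i=1$ and $-$ for $i=2$.

Fix $a,\theta,k$ for now, and let $\beta$ range over a small closed interval around $2h$. The positive constants $c,C$ and the constants in $O(\cdot)$ do not depend on $L$, on $\beta$ or on the point of $K$.

**The first period.** On $K$ we have $\Lambda_1\xi=-\theta+O(1/L)$ and $U=O(L^{-6})$. Hence $P>0$ and $U+\gamma_1>0$, while
$$U+\gamma_2=\sigma(\xi_0^2-\xi^2)+O(L^{-8})=\frac{2\sigma\theta}{h}L^{-7}\big(z+O(1/L)\big).\tag{10}$$
By (8) and (9),
$$y'=\tfrac12+O(1/L),\qquad r'=\tfrac\beta2+O(L^{-3}).$$
Along a vector in $\mathcal C$, the derivative of $\Lambda_1U$ is $(2\sigma\theta+O(1/L))Y$. Its image therefore satisfies $|R'|_1=O(|Y|)$ and
$$Y'=(1+O(1/L))Y,\qquad R_1'+R_2'=\big(-\beta+\sigma\theta(1+k\chi)+O(1/L)\big)Y.\tag{11}$$
Here $\chi\in\{0,1\}$ is the one-sided slope of $[\cdot]_+$ at $U+\gamma_2$. By (10), $\chi=1$ for $z>C/L$ and $\chi=0$ for $z<-C/L$. On arbitrary vectors the derivative of this step is $O(L^3)$.

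**The second period.** At $(y,r)=(\frac12,h)$ we have $P=-2\sigma h^4<0$ and $U=-2h<0$. Near this point, (8) and (9) give
$$y'=\varphi(y,r)+O(1/L),\qquad r'=r(1+hU)+O(1/L),\qquad\text{where }\varphi=y(1+hP).$$
The errors are $O(1/L)$ in the $C^1$ norm, and the derivatives of $r_1',r_2'$ are bounded. In the limit, $(\frac12,h)$ is mapped to
$$y_*=\tfrac12-\sigma h^5<\tfrac12,\qquad r_*=h(1-2h^2)<\sqrt\sigma.$$
The partial derivatives of $\varphi$ at $(\frac12,h)$ are
$$\varphi_y=1-2\sigma h^5-2\sigma^2h-\sigma h^2>0,\qquad\varphi_r=-\sigma h^2<0.\tag{12}$$

**The drift.** Let $H$ be the polynomial map given by (8) and (9) on the region where $P>0$ and $U+\gamma_1<0$. We extend it beyond that region by the same formulas. It has the form
$$y'=y+\frac1L\Big(V(y)+\sum_ir_ip_i\Big),\qquad r_i'=(1-q_i)r_i\pm\nu r_2,$$
where $V(y)=h\sigma^2(1-y)(1-4\xi)$, and $p_i,q_i$ are polynomials with bounded coefficients. By (7), for large $L$,
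$$q_i\ge h\sigma\xi^2-h\gamma_1,\qquad q_i+\nu<1.\tag{13}$$
Let $\Phi_s$ be the flow of $\dot y=V(y)$. Define $\tau>0$ by $\Phi_\tau(y_*)=\frac12$, and put $T=\lfloor\tau L\rfloor$.

Choose $\bar r\in(r_*,\sqrt\sigma)$ and a small $\bar\xi>0$ such that $P\ge c$ on $\Delta=\{\xi\le\bar\xi,\ r\le\bar r\}$. Consider an $H$-orbit that starts in $F^2(K)$, with coordinates $y(t)$, $\xi(t)$, $r(t)$. As long as it stays in $\Delta$, each step increases $y$ by an amount between $c/L$ and $C/L$. By (13), for $t\le T$,
$$r(t)\le(1+O(L^{-2}))\,\pi_t\,r(0),\qquad\text{where }\pi_t=\exp\Big(-h\sigma\sum_{s<t}\xi(s)^2\Big).$$
Initially $\xi$ is bounded away from zero, and it remains so for at least $cL$ steps. After decreasing $c$, we get $\pi_t\le e^{-ct}$ for $t\le T$. Thus $\sum_tr(t)=O(1)$, and Gronwall's inequality gives
$$y(t)=\Phi_{t/L}(y(0))+O(1/L).\tag{14}$$
For $\beta$ close to $2h$ and large $L$, these estimates show by induction that the orbit stays in $\Delta$ up to time $T$. In particular, $r(T)=O(e^{-cL})$.

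We turn to tangent vectors along this orbit. With the $q_i$ frozen, the matrix acting on $(r_1,r_2)$ is nonnegative and has column sums $1-q_i$. Therefore
$$|R(t+1)|_1\le e^{-h\sigma\xi(t)^2+h\gamma_1}|R(t)|_1+Cr(t)\big(|R(t)|_1+|Y(t)|\big),$$
$$Y(t+1)=\Big(1+\frac{V'(y(t))}L\Big)Y(t)+O\Big(\frac{|R(t)|_1+r(t)|Y(t)|}L\Big).$$
Let $\bar Y=\max_{t\le T}|Y(t)|$. Dividing the first inequality by $\pi_{t+1}$ and iterating gives
$$|R(t)|_1\le C\pi_t\big(|R(0)|_1+t\bar Y\big).$$
So the error terms in the recursion for $Y$ sum to $O\big((|R(0)|_1+\bar Y)/L\big)$. Put $w=|Y(0)|+|R(0)|_1$. For large $L$ we get $\bar Y=O(w)$, and then
$$Y(T)=\Phi_\tau'(y(0))\,Y(0)+O(w/L),\qquad|R(T)|_1=O(e^{-cL}w).\tag{15}$$

**Choice of parameters.** Let $G=H^T\circ F^2$ and $m=T+2$. At the point $z=r=0$, equation (14) gives
$$y\circ G\longrightarrow\Phi_\tau\big(\varphi(\tfrac12,\tfrac\beta2)\big)\qquad\text{uniformly in }\beta.$$
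By (12), this limit is strictly decreasing in $\beta$, and it equals $\frac12$ at $\beta=2h$. The level $z=1$ corresponds to a value of $y$ tending to $\frac12$. By the intermediate value theorem, we can choose $\beta(L)\to2h$ so that $z\circ G=1$ at this point.

Put $d=\Phi_\tau'(y_*)>0$ and $\alpha=d(\varphi_y+2\sigma h^3)>0$. Both numbers depend only on $h$. By (11), (12) and (15), on $\mathcal C$ the derivative of $G$ multiplies $Y$ by
$$\alpha-d\sigma^2h^2\theta(1+k\chi)+o(1).$$
Take $a=\min\{\frac14,\frac\alpha2\}$. Choose $\theta>0$ so that the limiting factor is $a$ for $\chi=0$. Then choose $k>0$ so that it is $-b$ for $\chi=1$. The $R$-component of the image is $O(e^{-cL}|Y|)$, so $\mathcal C$ is preserved. This proves assertion (2) for $G$.

Integrating along $r=0$, starting from $z=0$, gives $z\circ G=f(z)+o(1)$ on that segment. In the variables $(y,r_1,r_2)$, the map $G$ is $O(L^3)$-Lipschitz on the convex set $K$. Hence allowing $r\le L^{-8}$ changes $z\circ G$ by $O(L^4\cdot L^3\cdot L^{-8})=o(1)$. Together with the estimates of $r$ above, this proves assertion (1) for $G$.

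**The map $G$ is the true iterate.** On $K$ we now know that $\xi\circ G=O(L^{-3})$. Each step of $H$ raises $\xi$ by at least $c/L$. So $\xi(t)\le-c/(2L)$ for all $t<T$. At these points $P>0$, and by (7),
$$U+\gamma_1\le-\sigma\xi(t)^2+O(L^{-3})<0.$$
Thus $F$ agrees with $H$ near each of them. Hence $F^m$ and $G$ have the same values and the same directional derivatives on $K$. ∎
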